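# A Short Proof of Power Dominance for Single-Batch Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Schrab, Shah, Gretton and Kim (2026): the critical value of single-batch aggregation strictly exceeds every deterministic threshold that is valid under arbitrary dependence. The original proof applies the deterministic threshold to a random row of the p-value array. It is supported by a rank-counting lemma, a supremum representation of the critical value, and a lemma comparing two suprema. We keep the random row and replace all three supporting results by one observation, used twice: a finite set of rows lies in the upper tail of its smallest member. The proof uses no sorting, rounding or limits, and quotes no earlier result. It covers arbitrary merging functions, ties and transformations.

## 1 Introduction

Several test statistics computed from one dataset yield p-values whose dependence is usually unknown. A common response is to merge them and compare the result with a constant that is valid for every joint law [4, 5, 9, 10]. When the p-values come from permutations, the merged value can instead be calibrated on those same permutations [2, 12]. Schrab, Shah, Gretton and Kim [6] call this single-batch (SB) aggregation.

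Their main result [6, Theorem 2] states that the SB critical value is strictly larger than any such constant. The SB test is therefore at least as powerful as the worst-case test with the same merging function. Their proof is elementary, but it passes through order statistics and an exact description of the critical value as a supremum.

In this note, we show that both can be avoided. The critical value is defined as the negative of an infimum, so one feasible point is enough to bound it from below. The smallest merged value accepted by the deterministic test supplies that point. The same choice of a smallest element, made within a column, proves the required property of the permutation p-values.

### 1.1 Contributions

- We prove [6, Theorem 2] in full from the definitions, including its strict inequality (Theorem 1). The proof consists of two applications of one set inclusion.

- We show that the only intermediate fact we retain, super-uniformity of the columns, is equivalent to the dominance conclusion (Proposition 1).

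### 1.2 Related work

**Dominance for general merging functions.** The closest work is [6], which contains the only earlier proof of the general theorem known to us. The theorem is due to its authors, as is the idea of applying worst-case validity to a uniformly chosen row. Our contribution is to simplify the rest of the argument. Evaluating a validity guarantee on a finitely supported law is also the method of [9, Theorem 3.1] for p-merging functions and of [7, Section 3] for the universality of conformal prediction.

**Comparisons with Bonferroni.** For the minimum p-value, SB aggregation is the Westfall–Young procedure [12]. Timans et al. [8, Proposition 2] compare a conformal version with Bonferroni correction under independence or positive dependence. Wang [11, Appendix D.2.2] gives a deterministic comparison for weighted minima by sorting each column and taking a union bound. Both arguments are specific to minimum-type rules.

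**Super-uniformity of ranks.** The super-uniformity of rank p-values is classical, and Harrison [1, Lemma A1] gives a weighted version. Proving it by selecting the least extreme rejected observation is a standard device, for which we claim no novelty. Here that device also yields the strict comparison of thresholds.

### 1.3 Organization

Section 2 gives the definitions and reviews the existing proof. Section 3 states the results and explains the argument, and Section 4 discusses the role of finiteness. Complete proofs are in Appendix A.

### 1.4 Notation

Write $[K]=\{1,\dots,K\}$ and $[B]_0=\{0,\dots,B\}$. We call $U$ *super-uniform* when $\mathbb P(U\le t)\le t$ for every $t\in[0,1]$. Throughout, $J$ is a uniform index in $[B]_0$, and $\mathbb P_J$ denotes probability over $J$ alone, with the data and transformations held fixed.

## 2 Setup and existing proof

### 2.1 Single-batch aggregation

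Let $T_b^k=T^k(g_b(\mathbf X))\in\mathbb R$ be the value of statistic $k\in[K]$ on transformed dataset $b\in[B]_0$, where $g_0$ is the identity. We view these values as an array with rows $b$ and columns $k$, and assume nothing about its distribution. For a measurable merging function $f\colon[0,1]^K\to\mathbb R$, the permutation p-values, merged values and SB p-value are

$$
p_b^k=\mathbb P_J\bigl(T_J^k\ge T_b^k\bigr),\qquad
f_b=f(p_b^1,\dots,p_b^K),\qquad
p_{\mathrm{SB}}=\mathbb P_J(f_J\le f_0).
\tag{1}
$$

The SB test rejects when $p_{\mathrm{SB}}\le\alpha$. Its critical value is

$$
\hat u_\alpha^{\mathrm{SB}}
=-\mathrm{Quantile}_{1-\alpha}\{-f_0,\dots,-f_B\}
=-\inf\bigl\{t\in\mathbb R:\ \mathbb P_J(-f_J\le t)\ge1-\alpha\bigr\}.
\tag{2}
$$

These are the definitions of [6], with averages over rows written as probabilities.

### 2.2 Calibration under arbitrary dependence

We call a constant $c$ *valid for $(f,\alpha)$* if

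$$
\mathbb P\bigl(f(U_1,\dots,U_K)\le c\bigr)\le\alpha
\tag{3}
$$

for every random vector in $[0,1]^K$ with super-uniform coordinates. Examples are $c=\alpha/K$ for the minimum and $c=\alpha/2$ for the arithmetic mean [5].

### 2.3 The existing proof

Let $F(u)=\mathbb P_J(f_J\le u)$. The proof in [6] has four parts, cited here with the numbering of that paper.

1. Lemma 1 shows that each $p_J^k$ is super-uniform. It sorts the column, bounds the rank of each order statistic, sums these bounds and rounds the level. Validity then gives $F(c)\le\alpha$.
2. Lemma S.7 shows that $\sup\{u:\mathbb P_J(f_J<u)\le\alpha\}$ equals $\sup\{u:F(u)\le\alpha\}$. It argues by contradiction along an approximating sequence.
3. Proposition 1 uses this to identify $\hat u_\alpha^{\mathrm{SB}}$ with the second supremum.
4. Right-continuity gives $F(\hat u_\alpha^{\mathrm{SB}})>\alpha$, and monotonicity then gives $c<\hat u_\alpha^{\mathrm{SB}}$.

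A further quoted result, Lemma S.4, connects the critical value with the rule $p_{\mathrm{SB}}\le\alpha$. None of these results is assumed below.

## 3 Power dominance over deterministic calibration

### 3.1 Main result

The following is [6, Theorem 2]. We state the type II error bound for both the critical value and the p-value, so that no equivalence between the two decision rules is needed.

**Theorem 1.** *Let $\alpha\in(0,1)$ and let $c$ be valid for $(f,\alpha)$. Then, for every array $(T_b^k)$,*

$$
c<\hat u_\alpha^{\mathrm{SB}}.
$$

*Moreover, under any joint law of the data and transformations,*

$$
\mathbb P\bigl(f_0\ge\hat u_\alpha^{\mathrm{SB}}\bigr)\le\mathbb P(f_0>c)
\qquad\text{and}\qquad
\mathbb P(p_{\mathrm{SB}}>\alpha)\le\mathbb P(f_0>c).
$$

The proof, in Appendix A.1, rests on one observation. Let $x_0,\dots,x_B$ be real numbers, let $S\subseteq[B]_0$ be nonempty, and choose $a\in S$ with $x_a$ smallest. Then $S\subseteq\{b:x_b\ge x_a\}$, so

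$$
\mathbb P_J(J\in S)\le\mathbb P_J(x_J\ge x_a).
\tag{4}
$$

When $x$ is a column of statistics, the right-hand side is a permutation p-value, and (4) gives super-uniformity. When $x$ is the column of merged values, the right-hand side is the probability appearing in (2), and (4) gives a feasible point for the infimum.

The first application replaces the counting in part 1 of Section 2.3. The second replaces parts 2–4. It works with the rows that the deterministic test accepts, so the selected row already satisfies $f_a>c$ and strictness needs no separate argument.

### 3.2 Necessity of super-uniform columns

Both proofs establish that the columns are super-uniform. The next proposition shows that no weaker property of the p-value array would suffice.

**Proposition 1.** *Let $(p_b^k)$ be any array with entries in $[0,1]$, not necessarily obtained from ranks. Set $f_b=f(p_b^1,\dots,p_b^K)$ and define $\hat u_\alpha^{\mathrm{SB}}$ by (2). The following are equivalent.*

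*(i) For every $\alpha\in(0,1)$, every $f$, and every $c$ valid for $(f,\alpha)$, we have $c<\hat u_\alpha^{\mathrm{SB}}$.*

*(ii) For every $k\in[K]$, the variable $p_J^k$ is super-uniform under $\mathbb P_J$.*

Indeed, (ii) is the special case of (i) in which $f$ is a coordinate projection. Every proof of Theorem 1 therefore proves this fact as well.

### 3.3 Weights and tie-breaking

Inequality (4) holds for any law of $J$ on $[B]_0$ and for values $x_b$ in any totally ordered set. The proof of Theorem 1 therefore applies unchanged when (1) and (2) use a non-uniform law for $J$, a weighted extension also noted in [6, Section 3.3]. It applies equally to lexicographically ordered statistics, as in the tie-breaking schemes of [6, Appendix B.6]. These extensions concern the power comparison only, and type I error control requires its usual assumptions.

## 4 Discussion

The proof invokes validity for a single law with at most $B+1$ atoms. Its only other ingredient is that a nonempty finite set has a smallest element.

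Finiteness cannot be dropped from the strict inequality. Suppose that the rows are indexed by $b\in[0,1]$ with $J$ uniform, and take $K=1$, $T_b^1=1-b$ and $f(u)=u$. Then $f_b=b$ and (2) gives $\hat u_\alpha^{\mathrm{SB}}=\alpha$, which equals the valid constant $c=\alpha$. In this example the accepted values form the interval $(\alpha,1]$, which has no smallest element.

## References

[1] Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika*, 99(1):57–69.

[2] Pesarin, F. and Salmaso, L. (2010). *Permutation Tests for Complex Data: Theory, Applications and Software*. Wiley.

[3] Lehmann, E. L. and Romano, J. P. (2022). *Testing Statistical Hypotheses*. Springer, 4th edition.

[4] Rüger, B. (1978). Das maximale Signifikanzniveau des Tests „Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen“. *Metrika*, 25:171–178.

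[5] Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14(3):623–632.

[6] Schrab, A., Shah, R., Gretton, A., and Kim, I. (2026). Aggregation of statistical evidence under exchangeability. arXiv:2607.15823.

[7] Tibshirani, R. J., Barber, R. F., and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.

[8] Timans, A., Straehle, C.-N., Sakmann, K., Naesseth, C. A., and Nalisnick, E. (2025). Max-rank: Efficient multiple testing for conformal prediction. In *AISTATS*, PMLR 258. arXiv:2311.10900.

[9] Vovk, V., Wang, B., and Wang, R. (2022). Admissible ways of merging p-values under arbitrary dependence. *The Annals of Statistics*, 50(1):351–375.

[10] Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika*, 107(4):791–808.

[11] Wang, P. (2026). Finite-sample calibration and power benchmarks in two-sample random-integration tests. arXiv:2611.00865.

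[12] Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing: Examples and Methods for p-Value Adjustment*. Wiley.

## A Proofs of the results in the main text

### A.1 Proof of Theorem 1

Fix the array. Step 1 reproves a textbook property of p-values (see [3, Chapter 3]).

**Step 1: The columns.** Fix $k\in[K]$ and $t\in[0,1]$, and let $S=\{b:p_b^k\le t\}$. If $S$ is nonempty, then (4) with $x_b=T_b^k$ gives a row $a\in S$ such that

$$
\mathbb P_J(p_J^k\le t)\le\mathbb P_J(T_J^k\ge T_a^k)=p_a^k\le t.
$$

If $S$ is empty, the left-hand side is zero. Hence $p_J^k$ is super-uniform.

**Step 2: The merged values.** Applying (3) to $(p_J^1,\dots,p_J^K)$ gives $\mathbb P_J(f_J>c)\ge1-\alpha>0$. Thus $S=\{b:f_b>c\}$ is nonempty, and (4) with $x_b=f_b$ gives a row $a\in S$ such that $\mathbb P_J(f_J\ge f_a)\ge1-\alpha$. So $t=-f_a$ belongs to the set in (2), and

$$
\hat u_\alpha^{\mathrm{SB}}\ge f_a>c.
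$$

Finally, if $f_0\le c$, then $f_0<\hat u_\alpha^{\mathrm{SB}}$ and $p_{\mathrm{SB}}\le\mathbb P_J(f_J\le c)\le\alpha$. This holds for every array, which gives both error bounds. $\square$

### A.2 Proof of Proposition 1

Step 2 above uses only (ii), so (ii) implies (i).

Conversely, assume (i) and fix $k\in[K]$ and $\alpha\in(0,1)$. The constant $c=\alpha$ is valid for $f(u_1,\dots,u_K)=u_k$, so $\hat u_\alpha^{\mathrm{SB}}>\alpha$. The set in (2) therefore contains some $t<-\alpha$, and

$$
\mathbb P_J(p_J^k>\alpha)\ge\mathbb P_J(p_J^k\ge-t)\ge1-\alpha.
$$

Hence $\mathbb P_J(p_J^k\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$. The case $\alpha=0$ follows by monotonicity, and the case $\alpha=1$ is trivial. $\square$
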